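# A Second-Moment Proof of the Convergence Rates in the Geospatial Functional Model for OCO-2 Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Zhu, Dai and Hobbs (2021) impute missing satellite spectra by kriging functional principal component scores. Their central theorem gives supremum-norm rates for the estimated signal and noise covariances, and its proof combines a functional central limit theorem with a spatial one. We give a proof that needs neither. By the fundamental theorem of calculus, each centered observation is the inner product of a Hilbert-space-valued random element with a bounded nonrandom vector. The uniform rates then follow by expanding a square. The same argument yields the companion theorems on the mean, the principal components and the variogram. It dispenses with two of the original conditions and identifies exactly how much spatial continuity the rates require.

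*Keywords:* Functional Principal Component Analysis, Mixed Increasing Domain, Strong Mixing, Uniform Convergence.

## 1 Introduction

The Orbiting Carbon Observatory-2 (OCO-2) records spectra of reflected sunlight in eight adjacent footprints, each with its own mean and noise level. To fill gaps in these data, Chang et al. (2021), hereafter CZDH, fit a linear trend within each footprint, estimate the noise covariance from second differences, and apply functional principal component analysis (FPCA) to the corrected covariance. The core of their theory is Theorem 5.2, on the two covariance estimators. Their Theorem 5.1 prepares for it, and Theorems 5.3 and 5.4 are deduced from it.

The only proof we know is the original one. It verifies the Lindeberg and entropy conditions of a functional central limit theorem (van der Vaart and Wellner, 1996), and adapts that argument to score-weighted errors, products of errors and lagged products. Sums of scores are handled by the spatial central limit theorem of Lahiri (2003). The later theorems also use the expansion of Hall and Hosseini-Nasab (2006) and results of Lahiri et al. (2002).

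Rates for spatially dependent curves have also been obtained by Zhang and Li (2022), Dette and Hu (2026) and Hu and Dette (2026), for smoothing estimators under different assumptions. The work closest to ours is Hörmann and Kokoszka (2013), who bound the sample mean and covariance by expanding squared Hilbert norms. We use their calculation, which by itself gives $L^2$ rather than uniform bounds. The device of passing to an auxiliary Sobolev space is also known: Rosasco et al. (2010) use it to simplify proofs in spectral approximation. Variance estimation by second differences goes back at least to Gasser et al. (1986).

Our contribution is to place the scores and the derivative of the noise in a single Hilbert space. One variance bound then controls every average in the problem, and no cross term needs separate treatment. The error from fitting the mean is removed by the Pythagorean identity.

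Sections 2 and 3 recall the model and estimators of CZDH. Section 4 states the four theorems, including the conventions that CZDH use in their proofs but omit from their statements. Section 5 is a short discussion. Complete proofs and two examples are in the Supplementary Material.

## 2 Geospatial Functional Model

### 2.1 Functional Data

Wavelengths range over a compact set $\mathcal W\subset\mathbb R$ with a finite measure $dw$ of mass $|\mathcal W|>0$. For a function $x$ on $\mathcal W$, write $x^{\otimes2}(w,w')=x(w)x(w')$. The sites $s_1,\dots,s_N\in\mathbb R^2$ are partitioned into footprints $\mathcal S_1,\dots,\mathcal S_8$ of sizes $N_p$, and $p_i$ is the footprint of $s_i$. The observations are

$$
r(w;s_i)=\mu(w;s_i)+U_i(w),\qquad
U_i(w)=\sum_{k=1}^K\xi_k(s_i)\phi_k(w)+\sigma_{p_i}(w)e_i(w).
$$

On $\mathcal S_p$ the mean is $\mu(w;s)=\beta_0^p(w)+s^{\rm T}\boldsymbol\beta_1^p(w)$, continuous in $w$. The functions $\sigma_p$ are bounded. The processes $e_i$ are i.i.d., centered, and independent of the scores $\xi=(\xi_1,\dots,\xi_K)$. The covariance function of $\sigma_pe_i$ is $R_{\epsilon,p}$.

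The signal covariance $R_f=\sum_k\nu_k\phi_k^{\otimes2}$ is continuous, with eigenvalues $\nu_1\ge\dots\ge\nu_K>0$. Its orthonormal eigenfunctions $\phi_k$ are therefore bounded.

### 2.2 Spatial Dependence

Each $\xi_k$ is a centered, second-order stationary, isotropic field on the Euclidean plane, with variance $\nu_k$ and semivariogram $\gamma_k$. The $K$ fields are independent. CZDH introduce them as uncorrelated but invoke independence in proving Theorem 5.2. Example S.2 shows that zero correlation is not enough.

The noisy score $u_k(s_i)=\int U_i\phi_k$ equals $\xi_k(s_i)$ plus an independent centered error of variance $\tau_k(p_i)$, where $\tau_k(p)=\iint R_{\epsilon,p}\,\phi_k^{\otimes2}$.

## 3 Estimation

### 3.1 Dense FPCA

Least squares at each wavelength, within each footprint, gives $\hat\mu$ and the estimate $\hat{\boldsymbol\beta}(w)$ of the vector $\boldsymbol\beta(w)$ of all coefficients. The residuals are $\hat U_i=r(\cdot;s_i)-\hat\mu(\cdot;s_i)$.

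Let $d_n$ be one lattice step in latitude (see Section 4.1), and put

$$\nabla x(s)=x(s+d_n)-2x(s)+x(s-d_n).$$

Let $\tilde{\mathcal S}_p$, of size $\tilde N_p$, consist of the $s\in\mathcal S_p$ with $s\pm d_n\in\mathcal S_p$. The covariance estimators are

$$
\hat R_{\epsilon,p}=\frac1{6\tilde N_p}\sum_{s_i\in\tilde{\mathcal S}_p}\{\nabla r(\cdot;s_i)\}^{\otimes2},\qquad
\hat R_f=\sum_{p=1}^8\frac{N_p}{N-1}\Big\{\frac1{N_p}\sum_{s_i\in\mathcal S_p}\hat U_i^{\otimes2}-\hat R_{\epsilon,p}\Big\}. \tag{1}
$$

Let $\hat\nu_k$ be the $k$th largest eigenvalue of $\hat R_f$, and $\hat\phi_k$ a corresponding unit eigenfunction with $\int\hat\phi_k\phi_k\ge0$. Set $\hat u_k(s_i)=\int\hat U_i\hat\phi_k$ and $\hat\tau_k(p)=\iint\hat R_{\epsilon,p}\,\hat\phi_k^{\otimes2}$.

### 3.2 Variograms of the Scores

Suppose $\gamma_k=\gamma_k(\cdot;\theta_k)$ with $\theta_k\in\Theta$, and fix lags $t_1,\dots,t_L>0$. The estimate $\hat\gamma_k(t)$ is the average of

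$$
\tfrac12\big[\{\hat u_k(s_i)-\hat u_k(s_j)\}^2-\hat\tau_k(p_i)-\hat\tau_k(p_j)\big]
$$

over the pairs of sites at distance $t$. We consider it only at stages where each lag occurs, so that it is defined. With bold symbols for the vectors of values at the $L$ lags, $\hat\theta_k$ minimizes $\{\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k(\theta)\}^{\rm T}V_k(\theta)\{\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k(\theta)\}$ for a given weight matrix $V_k$.

## 4 Theoretical Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over $\mathcal W$ or $\mathcal W^2$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the sites.

### 4.1 Spatial Asymptotic Framework

We keep the labels of CZDH. Their boundary condition (A.1) and their additional mixing condition (A.5) are not needed.

**(A.2)** The set $\mathcal S_p$ is the intersection of the lattice $h_n(\delta_1\mathbb Z\times\delta_2\mathbb Z)$ with a translate of $\lambda_n\mathcal R_0$. Here $\mathcal R_0\subset(-1/2,1/2]^2$ is open and contains the origin, $\delta_1,\delta_2>0$, $\lambda_n\to\infty$ and $h_n\to0$.

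Thus $d_n=(\delta_1h_n,0)$.

### 4.2 Results for Dense FPCA

Let $\alpha_k(a;b)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A,B$ determined by $\xi_k$ on two sets of size at most $b$ at $\ell^1$ distance at least $a$. We use only sets of one or two points.

**(A.3)** $\alpha_k(a;b)\le\alpha_1(a)g(b)$ for every $k$. From here on, as in CZDH, the one-argument $\alpha_1$ is a non-increasing function, and $g$ is non-decreasing.

**(A.4)** $\int_0^\infty y\,\alpha_1(y)\,dy<\infty$.

**(A.6)** $E\|e_i\|_\infty^4<\infty$, and $|e_i(w)-e_i(w')|\le L_i|w-w'|$ with i.i.d. $L_i$ and $EL_i^4<\infty$.

**(A.7)** $|\xi_k(s)|\le C_0$ almost surely.

**(A.8)** For some $\beta>0$, the increments $|\xi_k(s+d_n)-\xi_k(s)|$ are $O_p(h_n^\beta)$ on average over the adjacent pairs of sites in each footprint.

Our (A.6) is slightly weaker than the original. CZDH write (A.8) for a generic site and then apply it to all sites of a sum at once. The averaged form above is weaker than that uniform use. The remark after Theorem 4.2 shows that nothing is lost by this choice.

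**Theorem 4.1** (CZDH, Theorem 5.1). *Under (A.2)–(A.4), (A.6) and (A.7),*

$$\max_i\|\hat\mu(\cdot;s_i)-\mu(\cdot;s_i)\|_\infty=O_p(1/\lambda_n).$$

*If the covariates are centered within footprints, as in the proof of CZDH, or more generally if their means $\bar s_p$ are $O(\lambda_n)$, then also $\sup_w|\hat{\boldsymbol\beta}(w)-\boldsymbol\beta(w)|=O_p(1/\lambda_n)$.*

For the main theorem, put $\beta_1=\min\{1,\beta\}$ and

$$Q_p=\frac1{\tilde N_p}\sum_{s\in\tilde{\mathcal S}_p}\sum_{k=1}^K\{\nabla\xi_k(s)\}^2 .$$

**Theorem 4.2** (CZDH, Theorem 5.2, with explicit bias). *Under (A.2)–(A.4), (A.6) and (A.7), there are random kernels $B_p$ with $cQ_p\le\|B_p\|_\infty\le CQ_p$ such that*

$$
\|\hat R_{\epsilon,p}-R_{\epsilon,p}-B_p\|_\infty=O_p(h_n/\lambda_n),\qquad
\Big\|\hat R_f-R_f+\sum_p\frac{N_p}{N-1}B_p\Big\|_\infty=O_p(1/\lambda_n). \tag{2}
$$

*If (A.8) also holds, then*

$$
\|\hat R_{\epsilon,p}-R_{\epsilon,p}\|_\infty=O_p(h_n/\lambda_n+h_n^{\beta_1}),\qquad
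\|\hat R_f-R_f\|_\infty=O_p(1/\lambda_n+h_n^{\beta_1}). \tag{3}
$$

*Remark.* Since $h_n/\lambda_n=o(h_n^{\beta_1})$, (2) shows that the rates (3) hold **if and only if** $Q_p=O_p(h_n^{\beta_1})$ for every $p$. Our proof therefore covers every interpretation of (A.8) under which the original theorem is true.

If (A.8) is imposed only on one site at a time, then (3) is false (Example S.1). In that case the theorems of this section still hold with $h_n^{\beta_1}$ replaced by $\kappa_n=\sum_k\gamma_k(\delta_1h_n)$. Indeed, the proofs use (A.8) only to bound $Q_p$. We have $EQ_p\le8\kappa_n$, and $\kappa_n\to0$ by bounded convergence.

The principal components inherit the covariance rate. The expansion used by CZDH divides by eigenvalue gaps, so it also requires the simple eigenvalue assumed here.

**Theorem 4.3** (CZDH, Theorem 5.3). *Assume (A.2)–(A.4) and (A.6)–(A.8), and let $\nu_k$ be simple. For any site $s_i$ and footprint $p$,*

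$$
\|\hat\phi_k-\phi_k\|_\infty+|\hat u_k(s_i)-u_k(s_i)|+|\hat\tau_k(p)-\tau_k(p)|=O_p(1/\lambda_n+h_n^{\beta_1}).
$$

### 4.3 Results for Variogram Estimation

Of the conditions (C.1)–(C.3) in CZDH, we need only the following parts.

**(C.1)** For each $\varepsilon>0$, $\inf\{|\boldsymbol\gamma_k(\theta)-\boldsymbol\gamma_k(\theta')|:|\theta-\theta'|\ge\varepsilon\}>0$.

**(C.3)** The matrices $V_k(\theta)$, $\theta\in\Theta$, are positive definite with eigenvalues in a fixed interval $[c,C]$.

**Theorem 4.4** (CZDH, Theorem 5.4). *Under the assumptions of Theorem 4.3, (C.1) and (C.3), $\hat\theta_k\to\theta_k$ in probability.*

## 5 Discussion

The theorems assert orders of magnitude rather than limit laws, and variances suffice to obtain them. Each residual curve is effectively correlated with $O(h_n^{-2})$ others, which gives the rate $1/\lambda_n$. Given the scores, each second difference depends on at most four others, which gives $h_n/\lambda_n$. What remains is the bias $B_p$.

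Knowing this bias also sharpens the original result. If the increments in (A.8) are $O_p(h_n^\beta)$ uniformly or in mean square, then $Q_p=O_p(h_n^{2\beta})$, and $h_n^{\beta_1}$ improves to $h_n^{2\beta}$.

---

# Supplementary Material

## S.1 Technical Proofs

Throughout, $n$ is large. For a random function $F$, the notation $F=O_p(a_n)$ means $\|F\|_\infty=O_p(a_n)$. All the rates come from the following bound.

**Lemma S.1.** *Let $X_1,\dots,X_m$ be square-integrable random elements of a separable Hilbert space, with $\sum_j|E\langle X_i,X_j\rangle|\le M$ for every $i$. If the real numbers $a_i$ satisfy $\sum_ia_i^2\le m$, then $E\|m^{-1}\sum_ia_iX_i\|^2\le M/m$.*

*Proof.* Expand the square and use $|a_ia_j|\le(a_i^2+a_j^2)/2$. ∎

**The Hilbert space.** Let $[w_0,w_1]$ be the convex hull of $\mathcal W$, and extend $e_i$ linearly across any gaps. The extension is $L_i$-Lipschitz, so $e_i(w)=e_i(w_0)+\int_{w_0}^we_i'$ with $|e_i'|\le L_i$. In $\mathbb H=\mathbb R^K\oplus\mathbb R\oplus L^2[w_0,w_1]$, define

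$$
Z_i=\big(\xi(s_i),\ e_i(w_0),\ e_i'\big),\qquad
v_p(w)=\big((\phi_k(w))_{k\le K},\ \sigma_p(w),\ \sigma_p(w)\mathbf 1_{[w_0,w]}\big).
$$

The indicators $\mathbf 1_{[w_0,w]}$ span a dense subspace of $L^2$, so $Z_i$ is measurable and centered. By (A.6) and (A.7), $E\|Z_i\|^4\le C$. Moreover,

$$
U_i(w)=\langle Z_i,v_p(w)\rangle\quad(s_i\in\mathcal S_p),\qquad \sup_w\|v_p(w)\|\le C. \tag{S.1}
$$

In the Hilbert tensor product $\mathbb H\otimes\mathbb H$ we have $\|z\otimes z\|=\|z\|^2$ and

$$
\langle z,v_p(w)\rangle\langle z,v_p(w')\rangle=\langle z\otimes z,\ v_p(w)\otimes v_p(w')\rangle. \tag{S.2}
$$

By Cauchy–Schwarz, a norm bound in $\mathbb H$ or $\mathbb H\otimes\mathbb H$ thus gives a bound that is uniform in the wavelengths.

**Counting sites.** The set $\mathcal R_0$ contains a closed disc of some radius $2c_0$ about the origin. Call $s\in\mathcal S_p$ a *core* site if it is within $c_0\lambda_n$ of the translated origin. A core site remains in $\mathcal S_p$ when shifted by a lattice vector of length at most $c_0\lambda_n$. The number of core sites, $\tilde N_p$ and $N_p$ are therefore all of exact order $\lambda_n^2/h_n^2$.

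**Mixing.** Put $\bar\alpha=\min\{1,\alpha_1\}$, with $\bar\alpha(0)=1$. Let $X,Y$ be functions of $\xi_k$ on two sets of at most two points, at Euclidean distance at least $d>0$, and suppose $|X|,|Y|\le A$. Hoeffding's identity and (A.3) give the inequality of Ibragimov (1962):

$$
|{\rm Cov}(X,Y)|=\Big|\iint_{[-A,A]^2}{\rm Cov}(\mathbf 1_{X>x},\mathbf 1_{Y>y})\,dx\,dy\Big|\le CA^2\bar\alpha(d). \tag{S.3}
$$

The annulus $q\le|z|<q+1$ contains at most $C(q+1)h_n^{-2}$ lattice points. Since $\bar\alpha$ is non-increasing, (A.4) gives

$$
\sum_j\bar\alpha(|s_i-s_j|/2)\le Ch_n^{-2}\sum_{q=0}^\infty(q+1)\bar\alpha(q/2)\le Ch_n^{-2}. \tag{S.4}
$$

**Lemma S.2.** *For nonrandom weights with $\sum a_i^2\le N_p$,*

$$
\frac1{N_p}\sum_{s_i\in\mathcal S_p}a_iU_i=O_p(1/\lambda_n),\qquad
\frac1{N_p}\sum_{s_i\in\mathcal S_p}U_i^{\otimes2}=R_f+R_{\epsilon,p}+O_p(1/\lambda_n).
$$

*Proof.* Take $X_i=Z_i$ for the first claim and $X_i=Z_i\otimes Z_i-E(Z_i\otimes Z_i)$ for the second. In both cases $E\|X_i\|^2\le C$.

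For $i\ne j$, the elements $X_i,X_j$ are independent given $\xi$, so $E\langle X_i,X_j\rangle=E\langle E(X_i\mid\xi),E(X_j\mid\xi)\rangle$. The noise is centered and independent of $\xi$, so every coordinate of $E(X_i\mid\xi)$ that involves it vanishes. Hence $E\langle X_i,X_j\rangle$ equals

$$
\sum_k{\rm Cov}\{\xi_k(s_i),\xi_k(s_j)\}\qquad\text{or}\qquad\sum_{k,l}{\rm Cov}\{\xi_k(s_i)\xi_l(s_i),\ \xi_k(s_j)\xi_l(s_j)\},
$$

respectively. By independence of the fields, a term with $k\ne l$ is the product of the $k$th and $l$th terms of the first sum. So (S.3) bounds every term in absolute value by $C\bar\alpha(|s_i-s_j|)$.

By (S.4), Lemma S.1 applies with $M=Ch_n^{-2}$, and $M/N_p\le C/\lambda_n^2$. Now use (S.1) and (S.2). ∎

### S.1.1 Mean function estimation

Fix $p$. Let $\psi_0,\psi_1,\psi_2$ be affine functions on $\mathbb R^2$ that are orthonormal for the uniform distribution on $\mathcal S_p$. Least squares is projection onto their span, so by Lemma S.2,

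$$
\hat\mu(\cdot;s)-\mu(\cdot;s)=\sum_{j=0}^2\psi_j(s)T_j,\qquad
T_j=\frac1{N_p}\sum_{s_i\in\mathcal S_p}\psi_j(s_i)U_i=O_p(1/\lambda_n). \tag{S.5}
$$

The main theorem needs only (S.5). For Theorem 4.1 we also bound the slope $b_j$ of $\psi_j$.

Along either coordinate axis, choose a lattice vector $z$ with $c_0\lambda_n/2\le|z|\le c_0\lambda_n$. Averaging $(b_j^{\rm T}z)^2\le2\psi_j(s+z)^2+2\psi_j(s)^2$ over the core sites gives $|b_j^{\rm T}z|\le C$. Thus $|b_j|\le C/\lambda_n$. Also $|\psi_j(\bar s_p)|\le1$, because $\psi_j(\bar s_p)$ is the average of $\psi_j$ over $\mathcal S_p$. Therefore

$$|\psi_j(s)|\le1+C|s-\bar s_p|/\lambda_n .$$

This is bounded on $\mathcal S_p$, so (S.5) gives the claim for $\hat\mu$. The slope error is $\sum_jb_jT_j=O_p(\lambda_n^{-2})$. The intercept error is $\sum_j\psi_j(0)T_j$, which is $O_p(1/\lambda_n)$ when $\bar s_p=O(\lambda_n)$. This proves Theorem 4.1. ∎

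### S.1.2 Covariance function estimation

**Noise covariance.** Second differences annihilate the affine mean and multiply the noise covariance by $1+4+1=6$. Hence

$$
E(\hat R_{\epsilon,p}\mid\xi)=R_{\epsilon,p}+B_p,\qquad
B_p=\frac1{6\tilde N_p}\sum_{s\in\tilde{\mathcal S}_p}\Big\{\sum_k\nabla\xi_k(s)\,\phi_k\Big\}^{\otimes2}.
$$

Boundedness of the $\phi_k$ gives $\|B_p\|_\infty\le CQ_p$. Their orthonormality gives $Q_p/6=\int B_p(w,w)\,dw\le|\mathcal W|\,\|B_p\|_\infty$.

For $s_i\in\tilde{\mathcal S}_p$, let $D_i$ be the second difference of the $Z$'s at $s_i$, so that $\nabla r(w;s_i)=\langle D_i,v_p(w)\rangle$. Put

$$X_i=D_i\otimes D_i-E(D_i\otimes D_i\mid\xi).$$

Then $E\|X_i\|^2\le E\|D_i\|^4\le C$. Given $\xi$, the elements $X_i,X_j$ are centered, and they are independent unless their triples of sites overlap. For each $i$, this leaves at most five nonzero values of $E\langle X_i,X_j\rangle$. Lemma S.1 with $M=C$, followed by (S.2), gives

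$$
\hat R_{\epsilon,p}-R_{\epsilon,p}-B_p=O_p(\tilde N_p^{-1/2})=O_p(h_n/\lambda_n).
$$

**Signal covariance.** By the Pythagorean identity for least squares, (S.5) and Lemma S.2,

$$
\frac1{N_p}\sum_{s_i\in\mathcal S_p}\hat U_i^{\otimes2}
=\frac1{N_p}\sum_{s_i\in\mathcal S_p}U_i^{\otimes2}-\sum_{j=0}^2T_j^{\otimes2}
=R_f+R_{\epsilon,p}+O_p(1/\lambda_n).
$$

The expression in braces in the definition (1) of $\hat R_f$ is therefore $R_f-B_p+O_p(1/\lambda_n)$. Its weights sum to $1+O(1/N)$, which proves (2).

**Bias.** By (A.7),

$$
\{\nabla\xi_k(s)\}^2\le4C_0\big\{|\xi_k(s+d_n)-\xi_k(s)|+|\xi_k(s)-\xi_k(s-d_n)|\big\}.
$$

So (A.8) gives $Q_p=O_p(h_n^\beta)=O_p(h_n^{\beta_1})$, and (3) follows. This proves Theorem 4.2. ∎

*Remark.* In a nonconvex region, one may also accept as neighbors consecutive sites separated by a gap of width $O(h_n)$, with (A.8) applied to these pairs. Append the nonrandom second difference of the locations to $D_i$, and append $\boldsymbol\beta_1^p(w)$ to $v_p(w)$. The same proof gives (2) with $\|B_p\|_\infty\le C(Q_p+h_n^2)$, and hence (3).

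### S.1.3 Principal component analysis

We pass to eigenfunctions through the eigenvalue equation, as do Li and Hsing (2010) and Holzmann and Wilk (2026). Put $\rho_n=1/\lambda_n+h_n^{\beta_1}$, $\Gamma=\hat R_f-R_f$ and $\eta=\|\Gamma\|_\infty=O_p(\rho_n)$.

Weyl's inequality states that the $k$th largest positive eigenvalues of two compact self-adjoint operators, taken as zero when absent, differ by at most the operator norm of the difference. Thus $|\hat\nu_k-\nu_k|\le|\mathcal W|\eta$. With probability tending to one, $\hat\nu_k$ is then bounded away from zero and from every $\nu_j$ with $j\ne k$. We work on this event.

With $c_j=\int\hat\phi_k\phi_j$, the eigenvalue equation reads

$$
\hat\nu_k\hat\phi_k=\sum_j\nu_jc_j\phi_j+\Gamma\hat\phi_k,\qquad\|\Gamma\hat\phi_k\|_\infty\le|\mathcal W|^{1/2}\eta .
$$

Integrating against $\phi_j$ gives $|(\hat\nu_k-\nu_j)c_j|\le C\eta$, so $|c_j|\le C\eta$ for $j\ne k$. Hence $\|\hat\phi_k-a\phi_k\|_\infty\le C\eta$, where $a=\nu_kc_k/\hat\nu_k\ge0$. Both eigenfunctions have unit $L^2$ norm, so $|a-1|\le C\eta$. Therefore $\hat\phi_k-\phi_k=O_p(\rho_n)$.

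Next, $\hat u_k(s_i)-u_k(s_i)=\int U_i(\hat\phi_k-\phi_k)-\int\{\hat\mu(\cdot;s_i)-\mu(\cdot;s_i)\}\hat\phi_k$. By (S.1) and Theorem 4.1,

$$
|\hat u_k(s_i)-u_k(s_i)|\le(1+\|Z_i\|)\,O_p(\rho_n), \tag{S.6}
$$

with the same $O_p$ factor for all $i$, and $E\|Z_i\|\le C$.

Finally, each factor in the integrand of $\hat\tau_k(p)$ is uniformly within $O_p(\rho_n)$ of its bounded counterpart in $\tau_k(p)$. This proves Theorem 4.3. ∎

### S.1.4 Variogram estimation

Fix a lag $t$. Let $\mathcal P$ be the set of ordered pairs of sites at distance $t$, and let $m\ge1$ be the number of lattice vectors of length $t$. Each site begins at most $m$ pairs and each core site begins exactly $m$, so $|\mathcal P|\ge cmN$. For $(i,j)\in\mathcal P$, the variable

$$
X_{ij}=\tfrac12\big[\{u_k(s_i)-u_k(s_j)\}^2-\tau_k(p_i)-\tau_k(p_j)\big]-\gamma_k(t)
$$

is centered and has bounded second moment.

Let $(i',j')$ be another pair, and put $d=|s_i-s_{i'}|$. At most $Cmh_n^{-2}$ pairs have $d\le4t$. If $d>4t$, the two pairs are at least $d/2$ apart. Conditioning on $\xi$ and using (S.3) then gives

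$$
|E(X_{ij}X_{i'j'})|=\tfrac14\Big|{\rm Cov}\big[\{\xi_k(s_i)-\xi_k(s_j)\}^2,\{\xi_k(s_{i'})-\xi_k(s_{j'})\}^2\big]\Big|\le C\bar\alpha(d/2).
$$

By (S.4), Lemma S.1 applies with $M=Cmh_n^{-2}$. The average of the $X_{ij}$ is therefore $O_p(1/\lambda_n)$.

Now replace $u_k,\tau_k$ by their estimates. By (S.6), Theorem 4.3 and $|u_k(s_i)|\le C\|Z_i\|$, this changes $X_{ij}$ by at most $(1+\|Z_i\|^2+\|Z_j\|^2)\,o_p(1)$, with a common $o_p(1)$ factor. The average of the first factor over $\mathcal P$ has bounded expectation. Hence $\hat{\boldsymbol\gamma}_k\to\boldsymbol\gamma_k(\theta_k)$ in probability.

The last step is the usual minimum-contrast argument (compare Lahiri et al., 2002). By (C.3) and the minimizing property of $\hat\theta_k$,

$$|\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k(\hat\theta_k)|\le C|\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k(\theta_k)|=o_p(1).$$

Thus $|\boldsymbol\gamma_k(\hat\theta_k)-\boldsymbol\gamma_k(\theta_k)|=o_p(1)$, and (C.1) proves Theorem 4.4. ∎

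## S.2 Additional Results

These examples justify our reading of the hypotheses. They are not used in the proofs.

**Example S.1 (a one-site version of (A.8) is insufficient).** Take $\mathcal W=[0,1]$, $K=1$, $\phi_1=\sigma_p=1$ and $\mu=0$, and let each $e_i$ be a random sign, constant in $w$. Let $\mathcal R_0$ be a square and $\lambda_n=1/h_n$.

Let $G(s)$ be the integral of Gaussian white noise over the unit disc centered at $s$, and put $\xi_1={\rm sign}\,G$. This field is bounded, stationary and isotropic, with range of dependence 2. The mixing conditions of CZDH, including (A.5), hold with $\alpha_1(a)=e^{3-a}$ and $g=1$.

The correlation of $G$ at distance $t$ is the relative overlap of two unit discs, $\varrho(t)=1-2t/\pi+o(t)$. Two standard jointly normal variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$. So for $|s-s'|=t\to0$,

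$$P\{\xi_1(s)\ne\xi_1(s')\}\sim c\sqrt t .$$

Each single increment thus vanishes with probability tending to one, and the one-site condition holds with $\beta=1$.

However, $|\nabla\xi_1(s)|\ge2$ whenever $\xi_1(s+d_n)\ne\xi_1(s)$, so $EQ_p\ge c\sqrt{h_n}$. Lemma S.1 with $M=Ch_n^{-2}$ gives $Q_p-EQ_p=O_p(1/\lambda_n)=O_p(h_n)$. By (2), $\|\hat R_{\epsilon,p}-R_{\epsilon,p}\|_\infty\ge c\sqrt{h_n}$ with probability tending to one, whereas (3) would give $O_p(h_n)$.

**Example S.2 (uncorrelated fields are insufficient).** Keep $\xi_1$ as above, and add a second component $\xi_2=\zeta\xi_1/2$, where $\zeta$ is a single independent random sign. Take any continuous unit function $\phi_2$ orthogonal to $\phi_1$. The two fields are uncorrelated at all lags. Each satisfies the mixing conditions, (A.7), and (A.8) with $\beta=1/2$.

Given $\zeta$, the data follow a one-component model. By Theorem 4.2, $\hat R_f$ converges to $(\phi_1+\zeta\phi_2/2)^{\otimes2}$. This differs from $R_f=\phi_1^{\otimes2}+\phi_2^{\otimes2}/4$, so $\hat R_f$ is inconsistent.
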